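# Conditioning at Initialization with Odd Smooth Activations: The Hessian Cost of Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee et al. (2023a) proved that, at constant depth, width $\widetilde\Omega(n)$ suffices to lower bound the minimum eigenvalues of the layerwise Gram matrices and of the neural tangent kernel (NTK) of a smooth network on $n$ samples. They suggested that at larger depth this might conflict with a small Hessian. We prove that it does, and that the width governs the conflict.

Consider a network of depth $L$ and width $m\ge\max\{n,\widetilde\Omega(L^2)\}$, with Gaussian weights of bounded variance and Hessian norm $c_H/\sqrt m$. The following statements hold with high probability. For every odd smooth activation, if all Gram matrices have diagonal entries and minimum eigenvalue of constant order, then $c_H\gtrsim\exp(\Omega(nL/m))$. For tanh-like activations, the last Gram matrix has minimum eigenvalue $O(\sqrt h\min\{1,hm/n\})$, where $h\asymp L^{-1}\log(L(1+c_H))$. Once $m=\widetilde\Omega(n+n^{2/3}L^2)$, a suitable variance attains this curve up to logarithms, on every dataset whose expected first-layer Gram matrix has minimum eigenvalue $\Omega(1)$. For such activations and data, with a unit-norm output vector, width $\widetilde\Theta(n)$ and depth at most a small power of $n$, the best NTK minimum eigenvalue compatible with Hessian norm at most $1/L$ is therefore $\widetilde\Theta(L^{-3/2})$.

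## 1 INTRODUCTION

Convergence proofs for gradient descent near initialization commonly rest on two estimates (Du et al., 2019; Liu et al., 2022). The NTK (Jacot et al., 2018) must have a minimum eigenvalue bounded away from zero. The network must also be close to linear in its parameters, which for smooth activations is expressed by a Hessian bound $c_H/\sqrt m$.

Banerjee et al. (2023a) established the first estimate at width $\widetilde\Omega(n)$ without distributional assumptions. They bound the Gram matrix of every layer from below by $c_0\lambda_1$, where $\lambda_1$ is the minimum eigenvalue of the expected first-layer Gram matrix. Their expressions for $c_0$ and $c_H$ depend exponentially on the depth, and their Section 5 observes that changing the initialization variance to improve one can worsen the other. That observation compares two sufficient conditions, so it leaves a question open. Is the trade-off a property of the network, and how far can the two constants be improved together?

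We answer this question for odd activations, with matching bounds for tanh-like ones. The lower bounds assume $m\ge n$ and $m=\widetilde\Omega(L^2)$ at bounded variance.

- **Linear width forces an exponential Hessian constant** (Theorem 4.1). Unless some layer saturates, keeping all normalized Gram matrices bounded below costs a factor $\exp(\Omega(nL/m))$ in $c_H$. The constants do not depend on the odd activation, so tuning it with the depth does not help.
- **The trade-off curve** (Theorems 4.2 and 5.1). For tanh-like activations, a Hessian growth rate $h$ per layer allows a last-layer eigenvalue of order at most $\sqrt h\min\{1,hm/n\}$. This is attained up to logarithms when $\lambda_1=\Omega(1)$ and $m=\widetilde\Omega(n+n^{2/3}L^2)$.
- **The optimal depth exponent** (Corollary 5.1). Suppose in addition that the output vector has unit norm and that $L$ is at most a small power of $n$. Then both constants can be polynomial in $L$. Subject to a small Hessian, the best NTK eigenvalue is $\widetilde\Theta(L^{-3/2})$ at linear width. It improves to $\widetilde\Theta(L^{-1/2})$ at width $nL$, and no further.

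The mechanism is a finite-width effect. The linear part of each layer moves a fraction of order $n/m$ of the remaining feature energy into a subspace of dimension $n/2$. Only the nonlinear part can replace this energy, and each unit of nonlinearity enlarges the Jacobian.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 proves the obstruction, Section 5 shows that it is sharp, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2 RELATED WORK

The closest work is Banerjee et al. (2023a), together with the Hessian bound of Banerjee et al. (2023b). Tsipory et al. (2026) extend the former to other parameterizations and strengthen its probability guarantee. Bombari et al. (2022) reach sublinear width for concentrated random data, with constants that may depend on depth. Karhadkar et al. (2024) treat ReLU networks on separated data. Agarwal et al. (2021) show that depth improves the conditioning of sufficiently wide networks. These results bound the eigenvalue from below, whereas we also bound it from above in terms of the Hessian.

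A tension between nonlinearity and gradient explosion is familiar from signal propagation (Poole et al., 2016; Philipp et al., 2017; Roberts et al., 2022). The mean-field recursions of that literature suggest the factor $\sqrt h$ in our curve, but not the factor $hm/n$. Singh and Singh (2026) study the growth of higher input derivatives at infinite width. Activation shaping (Martens et al., 2021; Li et al., 2022) weakens the nonlinearity as depth grows, and Theorem 4.1 limits what odd shaped activations can achieve at linear width. For batch-normalized networks, rank collapse and gradient explosion are studied by Yang et al. (2019), Daneshmand et al. (2020) and Meterez et al. (2023). The ratio $nL/m$ appears for Bayesian linear networks in Hanin and Zlokapa (2023).

Several tools are borrowed. Transporting a subspace through a product of Gaussian matrices is classical (Newman, 1986). Variance-dependent Hermite expansions follow Banerjee et al. (2023a). Our auxiliary Hessian upper bound adapts the block-net and sparse-perturbation arguments of Allen-Zhu et al. (2019).

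## 3 PROBLEM SETUP: DEEP NETWORKS WITH ODD SMOOTH ACTIVATIONS

Let $L\ge2$ and $m\ge n\ge2$. With $m_0=d$ and $m_l=m$ for $l\in[L]$, the network is

$$
\alpha^{(0)}=\mathbf x,\qquad z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \alpha^{(l)}=\phi(z^{(l)}),\qquad f(\theta;\mathbf x)=\frac{\mathbf v^\top\alpha^{(L)}}{\sqrt m}.
$$

**Assumption 1 (Activation).** *$\phi$ is odd, $C^2$ and not identically zero, with $|\phi'|\le1$ and $|\phi''|\le\beta$.*

**Assumption 2 (Data and initialization).** *$\|\mathbf x_i\|^2=d$ for $i\in[n]$. At the initial point $\theta_0$, the entries of all $W^{(l)}$ are i.i.d. $\mathcal N(0,\nu^2)$ with $\nu>0$, and $\|\mathbf v_0\|=1$.*

This is the initialization of the Hessian bound in Banerjee et al. (2023a, Proposition 5.1). Some results also use the next assumption, which holds for $\tanh x$ and $x/\sqrt{1+x^2}$.

**Assumption 3 (Tanh-like activation).** *$|\phi|\le1$, $\phi$ is concave on $[0,\infty)$, $\phi'(0)=1$, and $\phi'''$ is bounded and continuous with $\phi'''(0)<0$.*

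At $\theta_0$, let $G_l$ be the Gram matrix of the vectors $\alpha^{(l)}(\mathbf x_i)/\sqrt m$. Let $R_l$ be the Gram matrix of the same vectors normalized to unit length, and let $K_{\rm ntk}$ be the Gram matrix of the gradients $\nabla_\theta f(\theta_0;\mathbf x_i)$. Put

$$
q_{l,i}=(G_l)_{ii},\quad q_{0,i}=1,\qquad \lambda_1=\lambda_{\min}(\mathbb EG_1),\qquad c_H=\sqrt m\,\max_i\|\nabla^2_\theta f(\theta_0;\mathbf x_i)\|_2 .
$$

Any Hessian bound valid on a ball around $\theta_0$ has constant at least $c_H$.

Given the earlier layers, the coordinates of $z^{(l)}(\mathbf x_i)$ are i.i.d. centered Gaussians with standard deviation $s_{l,i}=\nu\sqrt{q_{l-1,i}}$. For $g\sim\mathcal N(0,1)$, expand $\phi(sg)=\sum_{r\text{ odd}}\mu_r(s)H_r(g)$ in orthonormal Hermite polynomials. Define

$$
Q(s)=\mathbb E\phi(sg)^2,\qquad \varepsilon(s)=1-\frac{\mu_1(s)^2}{Q(s)},\qquad \varepsilon_{l,i}=\varepsilon(s_{l,i}).
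$$

Thus $\varepsilon_{l,i}\in[0,1]$ is the nonlinear fraction of the energy of layer $l$.

Fix $\delta\in(0,1/2)$, and set $\Lambda=\log(mL/\delta)$ and $\zeta=\sqrt{\Lambda/m}$. "With high probability" (w.h.p.) means with probability at least $1-\delta$. Boundedly many such events can be intersected after adjusting constants. Positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $\phi$ when Assumption 3 is in force.

## 4 THE HESSIAN COST OF CONDITIONING

For $b\in(0,1]$, call the network *$b$-unsaturated* if

$$
q_{l,i}\ge b\,\nu^2q_{l-1,i}\qquad\text{for all }l\in[L],\ i\in[n].
$$

**Theorem 4.1 (Conditioning costs $\exp(\Omega(nL/m))$).** *Under Assumptions 1 and 2, let $m\ge Cb^{-2}L^2\Lambda$. Then w.h.p., if the network is $b$-unsaturated,*

$$
c_H\ \ge\ \frac{\min_i\sqrt{q_{L,i}}}{3\nu}\,\exp\Big(\frac{n}{48m}\sum_{l=1}^L\lambda_{\min}(R_l)\Big).
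$$

**Remark 4.1 (Consequence for linear width).** At constant depth, Banerjee et al. (2023a, Lemma 4.2 and Theorem 4.2) conclude that $q_{l,i}\asymp1$ and $\lambda_{\min}(G_l)\gtrsim1$ at every layer. Suppose these conclusions hold with constants independent of $L$, and $\nu=O(1)$. Then $b$ can be taken constant, and Theorem 4.1 gives $c_H\gtrsim e^{\Omega(nL/m)}$. A polynomial $c_H$ then requires $m=\Omega(nL/\log L)$. □

For tanh-like activations we can drop the saturation hypothesis and constrain the last layer alone.

**Theorem 4.2 (Upper bound on the minimum eigenvalue).** *Under Assumptions 1–3, let $m\ge C(1+\nu)^4L^2\Lambda$ and put $h=L^{-1}\log\big(L(1+\nu c_H)\big)$. Then w.h.p.*

$$
\lambda_{\min}(G_L)\le C\sqrt h\,\min\Big\{1,\frac{hm}{n}\Big\},\qquad
\lambda_{\min}(K_{\rm ntk})\le C\sqrt h\,\min\Big\{1,\frac{hm}{n}\Big\}+\frac{2c_H^2}{m}.
$$

**Remark 4.2 (The output vector).** Theorem 4.1 and the bound on $G_L$ hold for every $\mathbf v_0$. The NTK bound uses $\|\mathbf v_0\|=1$. When $\|\mathbf v_0\|\asymp\sqrt m$, the hidden layers contribute to the NTK at leading order, and we claim no such bound. □

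*Proof of Theorem 4.1.* The proof has three parts.

**1. A subspace that attracts all features.** Let $k=\lfloor n/2\rfloor$, fix a $k$-dimensional subspace $U_1\subset\mathbb R^m$, and set $U_l=W^{(l)}U_{l-1}$. Define

$$
e_{l,i}=\frac{\operatorname{dist}(\alpha^{(l)}(\mathbf x_i),U_l)^2}{\|\alpha^{(l)}(\mathbf x_i)\|^2}\in[0,1].
$$

**Lemma 4.1.** *In the setting of Theorem 4.1, w.h.p., if the network is $b$-unsaturated, then for all $i$ and all $l\ge2$,*

$$
e_{l,i}\le\Big(1-\frac n{6m}\Big)e_{l-1,i}+2\varepsilon_{l,i}+\frac1L. \tag{1}
$$

**2. Nonlinearity enlarges the Hessian.**

**Lemma 4.2.** *In the same setting, w.h.p., if the network is $b$-unsaturated, then for all $i$,*

$$
\sum_{l=1}^L\varepsilon_{l,i}\le1+\log\frac{\nu^2c_H^2}{q_{L,i}}. \tag{2}
$$

**3. From distances to eigenvalues.** Suppose $n$ vectors lie at distances $d_i$ from a $k$-dimensional subspace. By the Eckart–Young theorem, the $n-k$ smallest eigenvalues of their Gram matrix sum to at most $\sum_i d_i^2$. Hence that Gram matrix satisfies

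$$
\lambda_{\min}\le\frac2n\sum_i d_i^2. \tag{3}
$$

In particular, $\lambda_{\min}(R_l)\le\frac2n\sum_ie_{l,i}$. Summing (1) over $l$ and using (2) gives

$$
\frac n{6m}\sum_{l=1}^Le_{l,i}\le2+2\sum_{l=1}^L\varepsilon_{l,i}\le4+2\log\frac{\nu^2c_H^2}{q_{L,i}}.
$$

Averaging over $i$ yields

$$
\frac n{12m}\sum_l\lambda_{\min}(R_l)\le4+2\log\frac{\nu^2c_H^2}{\min_iq_{L,i}},
$$

which rearranges to the claim. □

For the second theorem, define the infinite-width norms by $\bar q_0=1$ and $\bar q_l=Q(\nu\sqrt{\bar q_{l-1}})$.

**Lemma 4.3 (Norms and nonlinearity).** *Under Assumptions 1–3, $\bar q_l$ is nonincreasing. If $\nu^2=1+t$ with $t\in(0,1]$, then $\bar q_l\asymp t+1/(l+1)$. For any $\nu$, if $m\ge CL^2\Lambda$, then w.h.p. the network is $c(1+\nu)^{-2}$-unsaturated and, for all $l,i$,*

$$
|q_{l,i}/Q(s_{l,i})-1|\le C\zeta,\qquad \bar q_l/2\le q_{l,i}\le2\bar q_l,\qquad \varepsilon_{l,i}\asymp\bar q_l^{\,2}.
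$$

*Proof of Theorem 4.2.* By Lemma 4.3, inequalities (1) and (2) hold w.h.p. Note that $h\ge(\log2)/L$. We claim that, for all $i$,

$$
q_{L,i}\,e_{L,i}\le C\sqrt h\min\{1,hm/n\}. \tag{4}
$$

If $\bar q_L\le L^{-3/2}$, this follows from $e_{L,i}\le1$ and $m\ge n$. Otherwise, put $l_0=\lceil L/2\rceil$. Monotonicity of $\bar q_l$ and (2) give

$$
cL\bar q_{l_0}^{\,2}\le1+\log(2\nu^2c_H^2L^{3/2})\le CLh.
$$

Thus $q_{L,i}\le C\sqrt h$, and $\varepsilon_{l,i}\le Ch$ for $l\ge l_0$. Iterating (1) over the last $L-l_0\ge L/3$ layers gives

$$
e_{L,i}\le \exp\Big(-\frac{nL}{18m}\Big)+\frac{6m}n\Big(Ch+\frac1L\Big)\le\frac{Chm}n,
$$

where we used $\exp(-x)\le1/x$. This proves (4), and (3) gives the bound on $G_L$.

Since $f$ is linear in $\mathbf v$, we have $\nabla_Wf=(\partial_{\mathbf v}\nabla_Wf)\mathbf v_0$, so $\|\nabla_Wf\|^2\le c_H^2/m$. The NTK bound follows by applying (3) to the gradients $(\nabla_Wf,\alpha^{(L)}/\sqrt m)$ and the subspace $\{0\}\times U_L$. □

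## 5 THE OPTIMAL INITIALIZATION VARIANCE

Variances slightly above one attain the bounds of Section 4.

**Theorem 5.1 (Matching lower bound on the minimum eigenvalue).** *Under Assumptions 1–3, let $\nu^2=1+t$ with $L^{-1/2}\le t\le1$. Suppose $\lambda_1>0$ and*

$$
m\ge C\lambda_1^{-3}\Lambda^6\,(n+n^{2/3}L^2). \tag{5}
$$

*Then the following hold w.h.p.*

*(a) We have $\lambda_{\min}(K_{\rm ntk})\ge\lambda_{\min}(G_L)\ge c\,t\,\lambda_{\min}(R_L)$, and*

$$
\lambda_{\min}(R_L)\ge c\lambda_1^3\min\Big\{1,\frac{\lambda_1^3t^2m}{n\Lambda^5}\Big\}.
$$

*(b) With $\bar c=(Le^{t^2L})^C$, we have $\max_i\|\nabla_\theta^2f(\theta;\mathbf x_i)\|_2\le\bar c/\sqrt m$ whenever $\|\mathbf v-\mathbf v_0\|\le1$ and every weight matrix is within $\sqrt{m/\Lambda}\,/\bar c$ of its initial value in spectral norm.*

**Corollary 5.1 (The trade-off curve).** *Under Assumptions 1–3, suppose (5) holds and $\lambda_1=\Omega(1)$ for $\nu^2\in[1,2]$. Among the variances allowed in Theorem 4.2, the best values attainable w.h.p. are as follows, up to powers of $\Lambda$.*

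*(a) Subject to $h\le h_0$, where $C(\log L)/L\le h_0\le1$, the best $\lambda_{\min}(G_L)$ is $\sqrt{h_0}\min\{1,h_0m/n\}$.*

*(b) If $L\le n^c$, then subject to $c_H/\sqrt m\le1/L$, the best $\lambda_{\min}(K_{\rm ntk})$ is*

$$
L^{-1/2}\min\Big\{1,\frac m{nL}\Big\}.
$$

*It is attained at $\nu^2=1+L^{-1/2}$, where $c_H\le L^C$.*

*Proof.* For (a), combine Theorem 4.2 with Theorem 5.1 at $t=c\sqrt{h_0}$. In (b), the constraint gives $h\le C\Lambda/L$ and $c_H^2/m\le L^{-2}$, so Theorem 4.2 gives the upper bound. Theorem 5.1 at $t=L^{-1/2}$ gives the lower bound. It also gives $c_H\le L^C\le\sqrt m/L$ when $c$ is small enough. □

**Remark 5.1 (Sharpness of Theorem 4.1).** Under the same hypotheses, take $t^2=\max\{2/L,\ n\Lambda^5/(\lambda_1^3m)\}$. Apply Theorem 5.1, with confidence parameter $\delta/L$, to each subnetwork of depth at least $\max\{2,L/2\}$. Then half of the layers have $\lambda_{\min}(R_l)=\Omega(1)$, while $\log c_H\le\widetilde O(1+nL/m)$. So the exponent $nL/m$ is optimal up to logarithms. □

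*Proof of Theorem 5.1.* At linear width, $R_l$ itself can become ill conditioned. We show that its entrywise cube does not, and then add up the contributions of the cubic Hermite term over many layers.

**1. The cubic term stays positive definite.**

**Lemma 5.1.** *In the setting of Theorem 5.1, w.h.p. $R_l^{\odot3}\succeq c\lambda_1^3I$ for all $l\in[L]$.*

**2. Accumulation over layers.** Let $p=\lceil\Lambda\rceil$, let $\gamma=c\lambda_1^3t^2$ with $c$ small, and put $\Xi=t^2+n\Lambda^5/(\lambda_1^3m)$.

**Lemma 5.2.** *In the same setting, let $\lfloor L/2\rfloor\le l<L$. Condition on the first $l$ layers, and suppose they satisfy the conclusions of Lemmas 4.3 and 5.1. There is an event $\mathcal G_{l+1}$, determined by the first $l+1$ layers and of conditional probability at least $1-e^{-5\Lambda}$, on which $R_{l+1}$ is invertible. Moreover, for every $\kappa\ge0$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal G_{l+1}}\operatorname{tr}(R_{l+1}+\kappa I)^{-p}\big]\le e^{Cp\Xi}\operatorname{tr}\big(R_l+(\kappa+\gamma)I\big)^{-p}.
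$$

Let $T=\lceil1/(2\Xi)\rceil$. Since $1/L\le\Xi\le2$, we have $T\le\lceil L/2\rceil$ and $T\Xi\le3$. For $L-T\le l\le L$, set

$$
\Psi_l=\operatorname{tr}\big(R_l+(L-l)\gamma I\big)^{-p}.
$$

Let $\mathcal A_l$ be the event that the conclusions of Lemmas 4.3 and 5.1 hold through layer $l$ and that $\mathcal G_j$ holds for $L-T<j\le l$. Then $\mathcal A_L$ holds w.h.p. Lemma 5.2 and the tower property give

$$
\mathbb E[\mathbf 1_{\mathcal A_L}\Psi_L]\le e^{Cp}\,\mathbb E\Psi_{L-T}\le e^{Cp}\,n(\gamma T)^{-p}.
$$

By Markov's inequality, $\lambda_{\min}(R_L)\ge c\gamma T\ge c\lambda_1^3t^2/\Xi$ w.h.p. This proves (a), because $q_{L,i}\asymp t$ and $K_{\rm ntk}\succeq G_L$.

**3. The Hessian.** Part (b) is proved in Section A.6. □

## 6 CONCLUSIONS

For odd smooth activations, Gaussian weights and the width ranges above, the trade-off suggested by Banerjee et al. (2023a) is a property of the network. Keeping every layer of an unsaturated network well conditioned costs a factor exponential in $nL/m$ in the Hessian. For tanh-like activations and $\lambda_1=\Omega(1)$, the last-layer trade-off is now determined up to logarithms. We have not optimized the powers of $\lambda_1$ and $\Lambda$. Activations that are not odd, and the NTK with an output vector of norm $\sqrt m$, remain open.

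## A TECHNICAL PROOFS

We use four standard facts.

**(F1) Bernstein's inequality** (Vershynin, 2018). If $m\ge C\Lambda$, an average of $m$ independent variables of sub-exponential norm at most $K$ is within $CK\zeta$ of its mean, except with probability $e^{-10\Lambda}$. We apply this conditionally $O(n^2L)$ times, so w.h.p. all applications succeed.

**(F2) Matrix Bernstein inequality** (Tropp, 2012). Let $V_1,\dots,V_m\in\mathbb R^n$ be i.i.d. with $\mathbb EVV^\top\preceq I$ and $\|V\|^2\le N$, where $N\ge1$. For $\omega\le1$, we have $\|\frac1m\sum_jV_jV_j^\top-\mathbb EVV^\top\|\le\omega$ except with probability $2n\exp(-cm\omega^2/N)$.

**(F3) Trace inequality** (Lieb and Thirring, 1976). For positive semidefinite $A,B$ and an integer $p\ge1$, $\operatorname{tr}(BAB)^p\le\operatorname{tr}(B^{2p}A^p)$.

**(F4) Gaussian conditioning.** Fix one input and $l\ge2$, and let $a=\alpha^{(l-1)}/\|\alpha^{(l-1)}\|$. The forward pass uses $W^{(l)}$ only through $W^{(l)}a$. We may therefore write

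$$
\frac{W^{(l)}}{\sqrt m}=\frac{z^{(l)}a^\top}{\|\alpha^{(l-1)}\|}+\frac{\widetilde W^{(l)}(I-aa^\top)}{\sqrt m},
$$

where the $\widetilde W^{(l)}$ have i.i.d. $\mathcal N(0,\nu^2)$ entries and are independent of each other and of the forward pass. If $\alpha^{(l-1)}=0$, take $a=0$ and omit the first term.

We drop the index $i$ when one input is fixed, and write $D_l=\operatorname{diag}(\phi'(z^{(l)}))$.

### A.1 Proof of Lemma 4.1

Condition on the layers before $l$ and put $s=s_l$. Split $\alpha^{(l-1)}$ into its components in $U_{l-1}$ and $U_{l-1}^\perp$. This gives $z^{(l)}=z_\parallel+z_\perp$ with $z_\parallel\in U_l$. The vector $z_\perp\sim\mathcal N(0,s^2e_{l-1}I)$ is independent of the pair $(z_\parallel,U_l)$.

Let $\kappa=\mathbb E\phi'(sg)=\mu_1(s)/s$ and $\chi(x)=\phi(x)-\kappa x$. Then

$$
|\kappa|\le1,\qquad|\chi(x)|\le2|x|,\qquad\mathbb E\chi'(sg)=0,\qquad\mathbb E\chi(sg)^2=Q(s)\varepsilon_l.
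$$

Set $y=\kappa z_\perp+\chi(z^{(l)})$, so that $\alpha^{(l)}-y\in U_l$. With $P$ the orthogonal projection onto $U_l$,

$$
m\,q_le_l=\|y\|^2-\|Py\|^2\le\|y\|^2-\tfrac12\kappa^2\|Pz_\perp\|^2+\|\chi(z^{(l)})\|^2.
$$

By Gaussian integration by parts, the two summands of each coordinate of $y$ are uncorrelated. Hence $\mathbb Ey_j^2=\mu_1(s)^2e_{l-1}+Q(s)\varepsilon_l$. Also, $\|Pz_\perp\|^2$ is $s^2e_{l-1}$ times a chi-square variable with $k$ degrees of freedom. Applying (F1) to the three terms, and using $\mu_1^2\le Q$, gives

$$
q_le_l\le Q(s)\Big[\Big(1-\frac k{2m}\Big)e_{l-1}+2\varepsilon_l\Big]+C\zeta s^2.
$$

Fact (F1) also gives $|q_l-Q(s)|\le C\zeta s^2$, so we may replace $Q(s)$ by $q_l$. Now divide by $q_l\ge bs^2$, and use $k\ge n/3$ and $C\zeta/b\le1/L$. □

### A.2 Proof of Lemma 4.2

Define $y_L=D_L\mathbf 1/\sqrt m$ and $y_{l-1}=D_{l-1}W^{(l)\top}y_l/\sqrt m$. The gradient of $\langle\mathbf 1/\sqrt m,\alpha^{(L)}\rangle$ with respect to $W^{(1)}$ is $y_1\mathbf x^\top/\sqrt d$. Since $\nabla_{\mathbf v}f=\alpha^{(L)}/\sqrt m$, the mixed block of the Hessian gives $c_H\ge\|y_1\|$.

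Condition on the forward pass and on $\widetilde W^{(j)}$ for $j>l$. By (F4), $W^{(l)\top}y_l$ equals $\nu\|y_l\|\xi$ plus a multiple of $\alpha^{(l-1)}$, where $\xi\sim\mathcal N(0,I)$. Let $\Pi$ project onto the orthogonal complement of $D_{l-1}\alpha^{(l-1)}$. Then

$$
\|y_{l-1}\|^2\ge\nu^2\|y_l\|^2\,\|\Pi D_{l-1}\xi\|^2/m.
$$

The variable $\|\Pi D_{l-1}\xi\|^2$ is a weighted chi-square. Its weights lie in $[0,1]$ and sum to at least $\operatorname{tr}D_{l-1}^2-1$. Two applications of (F1) show that it is at least $m(\mathbb E\phi'(s_{l-1}g)^2-C\zeta)$. Similarly, $\|y_L\|^2\ge\mathbb E\phi'(s_Lg)^2-C\zeta$.

Because $\phi$ is odd,

$$
s^2\,\mathbb E\phi'(sg)^2=\sum_rr\mu_r(s)^2\ge Q(s)(1+2\varepsilon(s)).
$$

Using $|q_l-Q(s_l)|\le C\zeta s_l^2$ and $q_l\ge bs_l^2$, we obtain

$$
\nu^2\big(\mathbb E\phi'(s_lg)^2-C\zeta\big)\ge\frac{q_l}{q_{l-1}}\Big(1+2\varepsilon_l-\frac1{2L}\Big)\ge\frac{q_l}{q_{l-1}}\exp\Big(\varepsilon_l-\frac1L\Big).
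$$

Multiplying over $l\in[L]$ gives $\nu^2\|y_1\|^2\ge q_L\exp(\sum_l\varepsilon_l-1)$. □

### A.3 Proof of Lemma 4.3

Concavity and boundedness give $0\le\phi'\le1$ and $|x\phi'(x)|\le|\phi(x)|$. Thus $Q(s)$ is nondecreasing, $Q(s)/s^2$ is nonincreasing, and $Q(s)\asymp\min\{s,1\}^2$. We also need

$$
\varepsilon(s)\asymp\mu_3(s)^2/Q(s)\asymp Q(s)^2\qquad(s>0), \tag{6}
$$

$$
\mu_1(s)\asymp s,\qquad \frac1{Q(s)}-\frac1{s^2}\asymp1,\qquad s^2\,\mathbb E\phi'(sg)^2\le(1+Cs^4)Q(s)\qquad(0<s\le2). \tag{7}
$$

As $s\to0$, Taylor's theorem gives

$$
\mu_1(s)\sim s,\qquad\mu_3(s)\sim\phi'''(0)s^3/\sqrt6,\qquad s^2-Q(s)\sim-\phi'''(0)s^4.
$$

It also gives $\sum_{r\ge3}r\mu_r(s)^2=s^2\operatorname{Var}\phi'(sg)\le Cs^6$. For every $s>0$ we have $\mu_1(s)>0$, $Q(s)<s^2$, and $\mu_3(s)=s^2\mathbb E[g\phi''(sg)]/\sqrt6<0$. As $s\to\infty$, $\phi(sg)$ tends to a nonzero multiple of $\operatorname{sign}(g)$, whose third Hermite coefficient is nonzero. Continuity now yields (6) and (7).

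The map $q\mapsto Q(\nu\sqrt q)$ is nondecreasing and $\bar q_1\le1$, so $\bar q_l$ is nonincreasing. If $\nu^2=1+t$, then (7) gives $1/\bar q_l=1/((1+t)\bar q_{l-1})+\Theta(1)$. Hence

$$
1/\bar q_l\asymp\sum_{j=0}^l(1+t)^{-j}\asymp\min\{l+1,1/t\}.
$$

Finally, $\phi(sg)^2$ has sub-exponential norm at most $CQ(s)$, so (F1) gives $|q_{l,i}/Q(s_{l,i})-1|\le C\zeta$. The map $\log q\mapsto\log Q(\nu\sqrt q)$ is 1-Lipschitz, so $|\log(q_{l,i}/\bar q_l)|\le CL\zeta\le\log2$. The estimate on $\varepsilon_{l,i}$ follows from (6). The network is unsaturated because $s_{l,i}\le\nu$ and $Q(s)\ge cs^2/(1+s)^2$. □

### A.4 Proof of Lemma 5.1

Let $a_i$ be the normalized features of layer $l$. A row of $W^{(l+1)}$ has the form $\nu w$ with $w\sim\mathcal N(0,I)$. Here and in Section A.5, write

$$
g_i=\langle w,a_i\rangle,\qquad\varphi_i(x)=\frac{\phi(s_{l+1,i}\,x)}{\sqrt{Q(s_{l+1,i})}}=\sum_{r\text{ odd}}c_{r,i}H_r(x),\qquad\sum_rc_{r,i}^2=1.
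$$

Since $s_{l+1,i}\le\sqrt2$, the first three derivatives of $\varphi_i$ are bounded by $C$.

Apply (F2) to the whitened first-layer features, with $N=n/\lambda_1$. W.h.p. this gives $G_1\succeq\frac12\lambda_1I$, and therefore $R_1\succeq\frac12\lambda_1I$. Put $B=R_1^{-1}$ and $\eta=C\zeta/\lambda_1$. By (5), $L\eta\le n^{-1/3}/4$. At each layer $l$ we construct vectors $u_i\in\mathbb R^m$ such that, for all $i,j$,

$$
|\langle u_i,a_j\rangle-\mathbf 1_{i=j}|\le l\eta,\qquad|\langle u_i,u_j\rangle|\le|B_{ij}|+l\eta. \tag{8}
$$

At layer 1, take $u_i=\sum_jB_{ij}a_j$. Given (8) at layer $l$, use the solution of Stein's equation for $\varphi_i$,

$$
\tau_i(x)=\int_0^1\mathbb E\varphi_i'\big(\rho x+\sqrt{1-\rho^2}\,g\big)\,d\rho=\sum_r\frac{c_{r,i}}{\sqrt r}H_{r-1}(x).
$$

The functions $\tau_i,\tau_i',\tau_i''$ are bounded by $C$, and $\mathbb E\tau_i(g)^2+\mathbb E\tau_i'(g)^2=1$. Define

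$$
\psi_i(w)=\langle w,u_i\rangle\tau_i(g_i)-\langle u_i,a_i\rangle\tau_i'(g_i).
$$

Gaussian integration by parts gives $\mathbb E[\psi_iF]=\mathbb E[\tau_i(g_i)\langle u_i,\nabla F\rangle]$. Taking $F=\varphi_j(g_j)$,

$$
\mathbb E[\psi_i\varphi_j(g_j)]=\langle u_i,a_j\rangle\sum_rc_{r,i}c_{r,j}\langle a_i,a_j\rangle^{r-1}.
$$

The sum has absolute value at most one, and it equals one when $i=j$. Taking $F=\psi_j$ and integrating by parts once more,

$$
\mathbb E[\psi_i\psi_j]=\langle u_i,u_j\rangle\,\mathbb E[\tau_i(g_i)\tau_j(g_j)]+\langle u_i,a_j\rangle\langle u_j,a_i\rangle\,\mathbb E[\tau_i'(g_i)\tau_j'(g_j)].
$$

By Cauchy–Schwarz, the absolute values of the two expectations on the right sum to at most one. The second coefficient is at most $\|u_i\|^2$ when $i=j$, and at most $l\eta$ in absolute value otherwise. Hence $|\mathbb E[\psi_i\psi_j]|\le|B_{ij}|+l\eta$.

Let the new $u_i$ list the values of $\psi_i/\sqrt m$ over the $m$ rows. The new $a_j$ lists the values of $\varphi_j(g_j)/\sqrt m$, up to a scalar factor $1+O(\zeta)$. By (8), $\psi_i$ has sub-Gaussian norm at most $C/\sqrt{\lambda_1}$. So (F1) puts every new inner product within $\eta$ of the corresponding expectation above. This proves (8) at layer $l+1$.

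Now fix a layer and a unit vector $y\in\mathbb R^n$. Set $X=\sum_iy_ia_i^{\otimes3}$ and $Y=\sum_iy_iu_i^{\otimes3}$. By (8),

$$
\langle X,Y\rangle\ge(3/4)^3-n(L\eta)^3\ge\tfrac14,
$$

$$
\|Y\|^2\le\max_i\sum_j(|B_{ij}|+L\eta)^3\le4\|B\|_2^3+1\le33\lambda_1^{-3}.
$$

Therefore $y^\top R_l^{\odot3}y=\|X\|^2\ge\lambda_1^3/528$. □

### A.5 Proof of Lemma 5.2

Let $F=(\varphi_i(g_i))_{i\le n}$, let $S$ be the average of $FF^\top$ over the $m$ rows, and let $\Sigma=\mathbb ES$. Then $R_{l+1}$ is $S$ rescaled to have unit diagonal.

We have $s_{l+1,i}^2\asymp t$. So (6) and (7) give $c_{3,i}^2\ge ct^2$ and $c_{1,i}^2\ge e^{-Ct^2}$. With $M_r=\operatorname{diag}(c_{r,i})$,

$$
\Sigma=\sum_rM_rR_l^{\odot r}M_r\succeq M_1R_lM_1+\gamma I.
$$

By the min–max principle, each ordered eigenvalue of $M_1R_lM_1$ is at least $e^{-Ct^2}$ times the corresponding eigenvalue of $R_l$. Thus $Y=\Sigma+\kappa I$ satisfies

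$$
\operatorname{tr}Y^{-p}\le e^{Cpt^2}\operatorname{tr}(R_l+(\kappa+\gamma)I)^{-p}. \tag{9}
$$

Next we control the sampling error. Put $V=\Sigma^{-1/2}F$. The linear part $(c_{1,i}g_i)_i$ of $F$ contributes to $V$ a Gaussian vector of covariance at most $I$. Taylor's theorem gives $|\varphi_i(x)-c_{1,i}x|\le Ct(1+|x|)^3$. The rest of $V$ therefore has squared norm at most $C\lambda_1^{-3}\sum_i(1+|g_i|)^6$. Consequently,

$$
\mathbb E\|V\|^4\le Cn^2\lambda_1^{-6}\le m^2,\qquad\mathbb P\big(\|V\|^2>Cn\Lambda^3\lambda_1^{-3}\big)\le e^{-20\Lambda}.
$$

Truncating $V$ at this level changes $\mathbb EVV^\top$ by at most $me^{-10\Lambda}$. By (F2), the event

$$
\mathcal H=\big\{\|\Sigma^{-1/2}(S-\Sigma)\Sigma^{-1/2}\|\le\omega\big\},\qquad\omega^2=\frac{Cn\Lambda^4}{\lambda_1^3m},
$$

has probability at least $1-e^{-10\Lambda}$. By (5), $\omega\le1/(2p)$, so $S$ is invertible on $\mathcal H$.

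Let $Z=Y^{-1/2}(S-\Sigma)Y^{-1/2}$. Then $\|Z\|\le\omega$ on $\mathcal H$. Since $\mathbb EZ=0$ and $\mathbb E\|Z\|_F^2\le m$, Cauchy–Schwarz gives $\|\mathbb E[\mathbf 1_{\mathcal H}Z]\|\le\omega^2$. On $\mathcal H$ we also have $(I+Z)^{-p}\preceq I-pZ+Cp^2\omega^2I$. Now (F3) yields

$$
\mathbb E[\mathbf 1_{\mathcal H}\operatorname{tr}(S+\kappa I)^{-p}]\le\mathbb E[\mathbf 1_{\mathcal H}\operatorname{tr}(Y^{-p}(I+Z)^{-p})]\le(1+Cp^2\omega^2)\operatorname{tr}Y^{-p}. \tag{10}
$$

Let $\mathcal G_{l+1}=\mathcal H\cap\{\max_iS_{ii}\le1+C\zeta\}$, which has the required probability by (F1). On this event, replacing $S$ by $R_{l+1}$ increases the trace by a factor of at most $e^{Cp\zeta}$. Since $\zeta\le1/L\le t^2$ and $p\omega^2\le C\Xi$, the lemma follows from (9) and (10). □

### A.6 Proof of Theorem 5.1(b)

Fix an input; all probabilities below allow a union bound over the inputs. Write $\bar W_j=W^{(j)}/\sqrt m$ for $j\ge2$. W.h.p. $\|\bar W_j\|\le5$ for all $j$. Let $J_{j,l}=D_j\bar W_j\cdots D_{l+1}\bar W_{l+1}$ for $j>l\ge1$, and $J_{l,l}=I$.

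**Jacobians at initialization.** Put $\Gamma_j=\max\{q_j/q_{j-1},\ \nu^2\operatorname{tr}D_j^2/m\}$. By (7), (F1) and Lemma 4.3, w.h.p.

$$
c\le\Gamma_j\le\frac{q_j}{q_{j-1}}(1+C\bar q_j^{\,2}+C\zeta).
$$

Every product of consecutive $\Gamma_j$ is then at most $e^{Ct^2L}$. Condition on such a forward pass.

For a fixed unit vector $y$, let $X=\|D_j\bar W_jy\|/\sqrt{\Gamma_j}$. By (F4) and $\|D_jz^{(j)}\|\le\|\alpha^{(j)}\|$, we have $\mathbb EX^2\le1$. Moreover, $X$ is a $C/\sqrt m$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb EX^r\le\mathbb Ee^{r(X-1)}\le e^{Cr^2/m}$ for $r>0$. Taking $r=m/L$ and multiplying over the independent layers, we get

$$
\mathbb P\big(\|J_{j,l}\,y\|>e^{Ct^2L}\big)\le e^{-10m/L}.
$$

Split the coordinates into $L$ blocks of size at most $2m/L$. Take a union bound over $\frac12$-nets of the blocks' unit spheres, each of size at most $5^{2m/L}$. W.h.p. all $\|J_{j,l}\|\le2\sqrt Le^{Ct^2L}$. Choose $M=(Le^{t^2L})^{C'}$ with $C'$ large, so that $\|J_{j,l}\|\le M/(5L)$.

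**Stability on the ball.** Let $\mathbf W$ be the $L\times L$ block matrix with $\bar W_j$ in position $(j,j-1)$, and let $\mathbf D=\operatorname{diag}(D_1,\dots,D_L)$. The matrix $\mathbf B=(I-\mathbf{WD})^{-1}\mathbf W$ has blocks $\bar W_jJ_{j-1,l}$ for $j>l$. Hence $\|\mathbf B\|\le M$.

Put $\sigma=\lfloor m/(M^4\Lambda)\rfloor$. We claim that w.h.p. every submatrix of $\mathbf B$ with at most $\sigma$ rows and columns has norm at most $1/2$. This is vacuous if $\sigma=0$. Otherwise, note that $\bar W_j$ is independent of $J_{j-1,l}$. For unit vectors $y,y'$, the variable $y^\top\bar W_jJ_{j-1,l}\,y'$ is thus conditionally Gaussian with variance at most $2\|J_{j-1,l}\|^2/m$. A union bound over $(9m)^{2\sigma}$ pairs of sparse net points bounds each restricted block by $C(M/L)\sqrt{\sigma\Lambda/m}$. The whole submatrix then has norm at most $C/M\le1/2$.

Let $\rho=M^{-8}\sqrt{m/\Lambda}$. Consider weights within $\rho$ of their initial values in spectral norm, and mark the corresponding quantities with primes. Let $\mathbf z$ be the stacked pre-activations, and suppose for now that

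$$
\beta\|\mathbf z'-\mathbf z\|\le M^{-5}\sqrt{m/\Lambda}. \tag{11}
$$

Then at most $\sigma$ entries of $\mathbf D'-\mathbf D$ exceed $M^{-3}$ in absolute value. Collect them in a diagonal matrix $\Delta$, so that $\|\Delta\|\le1$ and $\|\mathbf D+\Delta\|\le1$.

Replacing $\mathbf D$ by $\mathbf D+\Delta$ turns $\mathbf B$ into $\sum_{j\ge0}\mathbf B(\Delta\mathbf B)^j$. By the submatrix bound, this has norm at most $M+2M^2$. It follows that $\|(I-\mathbf W(\mathbf D+\Delta))^{-1}\|\le4M^2$. The remaining perturbation satisfies $\|\mathbf W'\mathbf D'-\mathbf W(\mathbf D+\Delta)\|\le6M^{-3}$. Therefore

$$
\mathbf N:=(I-\mathbf W'\mathbf D')^{-1}\quad\text{satisfies}\quad\|\mathbf N\|\le8M^2.
$$

Along a weight direction $(V_l)_l$, we have $\dot{\mathbf z}=\mathbf N\,(V_l\alpha^{(l-1)}/\sqrt{m_{l-1}})_l$. The $l$-th block of the last vector has norm at most $\|V_l\|_2$. So on any segment from $\theta_0$ within the ball, $\|\dot{\mathbf z}\|\le8M^2\sqrt L\rho$ for as long as (11) holds. Since $M>8\beta\sqrt L$, continuity shows that (11) holds on the whole ball.

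**Second derivatives.** At any point of the ball, take a parameter direction of Euclidean norm one, with weight components $V_l$. Then $\|\dot{\mathbf z}\|\le8M^2$. Differentiating again gives $\ddot{\mathbf z}=\mathbf N\mathbf r$, where $r_1=0$ and

$$
r_l=\frac{2V_lD_{l-1}\dot z^{(l-1)}}{\sqrt m}+\bar W_l\big(\phi''(z^{(l-1)})\odot\dot z^{(l-1)}\odot\dot z^{(l-1)}\big),
$$

with all quantities evaluated at that point. Hence $\|\ddot{\mathbf z}\|\le CM^6$. Since $\|\mathbf v\|\le2$,

$$
\sqrt m\,|\ddot f|\le2\|\dot{\mathbf z}\|+2\big(\beta\|\dot{\mathbf z}\|^2+\|\ddot{\mathbf z}\|\big)\le M^8.
$$

This proves part (b) with $\bar c=M^8$. □
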